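# The Optimality of Naive Bayes under Uniformly Random Dependence: Additive Rules and a Threshold at the Min-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the class-conditional distributions of $K$ categorical features, and choose the population uniformly among all contingency tables with these marginals. We prove that for almost every table an explicit additive classifier cannot be improved by any model of moderate size, even one fitted to the whole table. When the population is large and the most likely profiles of the classes are far apart, the competing models may be exponentially large. In general, a short list of cells must be excepted. The classifier is Naive Bayes with corrected marginals. The correction is negligible, and Naive Bayes itself is optimal, while the logarithm of each class size is below the min-entropy of its product model. We describe the random table on both sides of this threshold and show that the transition has a window of width $\sqrt K$ with a Gaussian profile. Just above the window, Naive Bayes can be no better than a coin while another additive rule is almost perfect.

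## I. Introduction

In medical diagnosis, character recognition and text classification the features are dependent, and Naive Bayes ignores this. Two things are nevertheless observed: it classifies well, and models that include the dependence often do little better.

Domingos and Pazzani [2] stressed that wrong probabilities can give right decisions. Zhang [3] and Kuncheva [4] gave conditions under which dependence is harmless. Two other explanations consider all dependence structures at once. Garg and Roth [5] showed that almost all data sets with given marginals are close to the product model. Counting data sets, however, weights a joint distribution by the number of its orderings, which itself favours independence. Kupervasser [1] gave all dependence structures equal weight, and argued that Naive Bayes then minimizes the mean squared error.

The argument of [1] rescales each continuous feature to be uniform within each class, and then uses the symmetry between rows of a doubly stochastic matrix. Categorical features cannot be rescaled in this way, and the symmetry is lost. Moreover, optimality on average does not prevent a complex model, fitted to the actual dependence, from winning every time. We address both points.

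Our model is the uniformly random contingency table [6–8]. Barvinok [9, 10] showed that a two-way table with smooth margins is described by a *typical table*, which differs from the independence table. Dittmer, Lyu and Pak [12] and Lyu and Mukherjee [13] found phase transitions as the margins of a two-way table become unequal. Barvinok and Hartigan [11] gave enumeration formulas that include multi-way tables. We use the typical table and the comparison with independent geometric variables from these works. Our regime is different: the number of features grows, and the marginals may be so uneven that one cell holds a fixed fraction of the population.

The results are as follows.

1. The *additive form* of Naive Bayes is optimal for almost every table, against very large families of competitors and uniformly in large population sizes (Theorem 1).
2. Its *parameters* are right as long as the most likely profile of each class is expected to occur much less than once (Theorem 2).
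3. Beyond that point, an explicit fraction of the population condenses into a strongly dependent state (Theorem 3).
4. The transition occurs in a window of width $\sqrt K$ in the logarithm of the class size. We find its exact profile and show that it is sharp for classification (Theorems 4 and 5).

Sections II and III give the problem and the notation. Section IV writes the typical table as a mixture of Naive Bayes models. Section V bounds the fluctuations of a random table, and Section VI proves the optimality theorems. Section VII describes large populations, Section VIII computes their distance from the Naive Bayes model, and Section IX gives two examples. Section X concludes.

## II. Statement of the problem

There are $L\ge2$ classes and $K\ge2$ features. Feature $j$ takes values in a finite set $\mathcal X_j$ with at least two elements. A *cell* is a point $x\in\mathcal X=\prod_j\mathcal X_j$.

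Class $c$ has $N_c$ members, and $N_+=\sum_cN_c$. We are given the distribution $p^c_j$ of each feature in each class, with all $N_cp^c_j(a)$ positive integers. The numbers $Y^c_x$ of members of class $c$ in cell $x$ are unknown. We take the tables $Y^1,\dots,Y^L$ to be independent, each uniform among the nonnegative integer tables with the given marginals.

A *rule* $f$ assigns a decision to each cell. For a loss $\ell$ with values in $[0,1]$, its risk is
$$R(f)=\frac1{N_+}\sum_{x}\sum_cY^c_x\,\ell(f(x),c).\tag1$$
We assume that every nonnegative combination of the functions $\ell(\cdot,c)$ attains its minimum. One example is the error rate. Another is the quadratic loss for probability estimates, whose risk is the distance of [1] up to a factor and a term independent of $f$.

Let $\Pi^c=\bigotimes_jp_j^c$. The Naive Bayes rule $f_{NB}$ minimizes $\sum_cN_c\Pi^c(x)\ell(\cdot,c)$ in each cell. We want a rule that depends only on the marginals and class sizes, and that cannot be improved for most tables. We also want to know when $f_{NB}$ is such a rule.

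## III. Notation and preliminaries

We omit the index $c$ when dealing with one class. Put
$$n=|\mathcal X|\ge4,\qquad r=1+\sum_j(|\mathcal X_j|-1),\qquad \Delta=7r\ln n .$$
For bounded alphabets, $\Delta=O(K^2)$. We write $d$ for Hamming distance and $\|\cdot\|$ for half the $\ell_1$ norm. A function on $\mathcal X$ is *additive* if it is a sum of functions of single features.

Choose a most likely value $o_j$ of each feature. The cell $o=(o_j)$ is the *mode*, and
$$H=-\ln\Pi(o)$$
is the *min-entropy*. Let $\mathcal T$ be the set of tables with the given marginals, and let $\bar P=\mathbb EY/N$.

Write the constraints as $Ay=b$, with one row for the total and one for each pair $(j,a)$ with $a\ne o_j$. Then $A$ is a 0–1 matrix of rank $r$, whose rows span the additive functions. To the first row associate the cell $o$. To row $(j,a)$ associate the cell obtained from $o$ by changing coordinate $j$ to $a$. Call these cells $s(i)$, and let $S$ be their set. A table in $\mathcal T$ is determined by its entries outside $S$.

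Let $g(z)=(1+z)\ln(1+z)-z\ln z$. The *typical table* $Z$ maximizes $g(Z)=\sum_xg(Z_x)$ over real $Z\ge0$ with $AZ=b$. It is positive, because $N\Pi$ is feasible and $g'(0+)=\infty$. Lagrange multipliers give
$$Z_x=\frac1{e^{\Lambda(x)}-1},\qquad \Lambda(x)=\lambda_0+\sum_j\lambda_j(x_j),\qquad\lambda_j(o_j)=0.\tag2$$
Thus $\Lambda$ has as many parameters as a Naive Bayes model.

For fixed $j$, the sums $Np_j(a)=\sum_{x:x_j=a}Z_x$ are the values of one strictly decreasing function at the points $\lambda_j(a)$. Hence $\lambda_j$ orders the values oppositely to $p_j$. In particular $\lambda_j\ge0$, and $\lambda_0=\Lambda(o)>0$. Changing coordinates of $x$ to their modal values can only increase $Z_x$, so
$$Z_x\le N2^{-d(x,o)}.\tag3$$
For the same reason $s(i)$ has the largest entry among the cells counted by row $i$, so
$$b_i\le nZ_{s(i)}.\tag4$$

## IV. Generic form of the typical table

Expand (2) in a geometric series, as for the ideal Bose gas:
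$$\hat P:=\frac ZN=\sum_{k\ge1}w_k\mu_k,\qquad w_k=\frac1N\sum_xe^{-k\Lambda(x)},\qquad\mu_k=\bigotimes_j\mu_{j,k}.\tag5$$
Here $\mu_{j,k}(a)=e^{-k\lambda_j(a)}/\phi_j(k)$, with normalizing constant $1\le\phi_j(k)\le|\mathcal X_j|$. The weights $w_k$ decrease and sum to one. Also $p_j=\sum_kw_k\mu_{j,k}$, and $\mu_{j,k}(o_j)=1/\phi_j(k)$ is nondecreasing in $k$. Finally,
$$e^{-\Lambda(x)}=Nw_1\mu_1(x),\qquad 1-w_1=\frac1N\sum_xe^{-\Lambda(x)}Z_x\le e^{-\lambda_0}.\tag6$$

Define $f_*(x)$ to minimize $\sum_cZ^c_x\,\ell(\cdot,c)$. For the error rate this is the additive rule
$$f_*(x)=\arg\min_c\Lambda^c(x).$$
By (6), it is exactly the Naive Bayes classifier with marginals $\mu^c_{j,1}$ and class weights $N_cw_1^c$. For the quadratic loss, $f_*$ reports the probabilities $Z^c_x/\sum_{c'}Z^{c'}_x$.

## V. Restrictions on the fluctuations of a random table

For two-way tables, Barvinok [9] proved a lower bound on $|\mathcal T|$ in terms of $e^{g(Z)}$. An analogue for fixed $K$ is indicated in [12, Remark 4.4]. We need explicit dependence on $K$, and no loss as $N\to\infty$. Our proof uses a randomly perturbed optimization problem, in the spirit of [14], and a count reminiscent of sample compression [15].

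### A. Lemma 1

*For all marginals,*
$$|\mathcal T|\ge n^{-6r}e^{g(Z)}\prod_{x\in S}(1+Z_x)^{-1}.$$

*Proof.* Let $E_x$ be independent standard exponential variables. Let $\psi$ be the concave piecewise linear function with slope $1/k$ on $[k-1,k]$. Maximize $\sum_xE_x\psi(y_x)$ over real $y\ge0$ with $Ay=b$.

Choose a maximizer whose set $I$ of non-integer coordinates is as small as possible. The columns of $A$ in $I$ are independent. Otherwise we could move along a kernel vector supported on $I$, with constant objective, until another coordinate became an integer.

By linear programming duality there is an additive function $\Xi$ with
$$E_x=\lceil y_x\rceil\Xi_x\quad(x\in I),\qquad y_x\Xi_x\le E_x\le(y_x+1)\Xi_x\quad(x\notin I).\tag7$$
These conditions force $\Xi>0$. They therefore define a polyhedron containing no line, in the $r$-dimensional space of additive functions. Take a vertex, and extend $I$ to a basis $B$ of columns with active constraints. We obtain a triple $(B,y,k)$ with these properties:

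- $B$ is a column basis of $A$;
- $y\ge0$, $Ay=b$, and $y$ is integral outside $B$;
- for $x\in B$, $k_x$ is a positive integer in $[y_x,y_x+1]$.

Call such a triple *successful* if the additive function determined by $\Xi_x=E_x/k_x$ on $B$ satisfies the inequalities in (7) outside $B$. We have shown that almost surely some triple is successful.

Fix a triple and condition on $(E_x)_{x\in B}$. The probability of success is zero unless $\Xi>0$, and then it equals
$$\prod_{x\notin B}e^{-y_x\Xi_x}(1-e^{-\Xi_x}).$$
Since $\Xi$ is additive, $\sum y_x\Xi_x=\sum Z_x\Xi_x$. Also $e^{-z\xi}(1-e^{-\xi})\le e^{-g(z)}$ for all $\xi>0$. So the same product over *all* cells is at most $e^{-g(Z)}$. On $B$ we have $y_x\Xi_x\le E_x$ and $(1-e^{-\Xi_x})^{-1}\le1+k_x/E_x$. The conditional probability is therefore at most
$$e^{-g(Z)}\prod_{x\in B}e^{E_x}(1+k_x/E_x).$$

With probability at least $1/2$, all $E_x$ lie in $[1/(4n),\ln 4n]$. Integrating over this range against the exponential densities, we find that this event and success occur together with probability at most
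$$e^{-g(Z)}(3\ln4n)^r\prod_{x\in B}k_x .$$
A nonzero term of $\det A_B$ matches each $x\in B$ to a different row $i$ with $A_{ix}=1$. Then $k_x\le b_i+1\le n(1+Z_{s(i)})$ by (4). Hence $\prod_Bk_x\le n^r\prod_S(1+Z_x)$.

It remains to count triples. There are at most $n^r$ choices of $B$, and at most $2^r$ choices of $k$ given $y$. The vector $y$ is determined by $B$ and $\lfloor y\rfloor$. The remainder $y-\lfloor y\rfloor$ has nonnegative integer marginals with a common total less than $r$. Such marginals always belong to an integer table: list the values of each feature in any order, and read the lists in parallel. So $\lfloor y\rfloor$ comes from a member of $\mathcal T$ by deleting fewer than $r$ individuals, which leaves at most $n^r|\mathcal T|$ possibilities. Altogether,
$$\tfrac12\le|\mathcal T|\,e^{-g(Z)}(6n^3\ln4n)^r\prod_{x\in S}(1+Z_x).$$
The lemma follows because $12\ln4n\le n^3$. ∎

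### B. Lemma 2

*If $|t_x|(1+Z_x)\le1/2$ for every $x$, then*
$$\mathbb E\exp\sum_xt_x(Y_x-Z_x)\le\exp\Big(\Delta+2\sum_xt_x^2Z_x(1+Z_x)\Big).$$

*Proof.* Let $G_x$ be independent geometric variables with means $Z_x$, so that $\mathbb P(G_x=k)=e^{-k\Lambda(x)}/(1+Z_x)$. As in [11, Theorem 3.1], additivity of $\Lambda$ gives $\mathbb P(G=y)=e^{-g(Z)}$ for every $y\in\mathcal T$. Lemma 1 yields
$$\mathbb P(Y=y)\le n^{6r}\prod_{x\notin S}\mathbb P(G_x=y_x)\prod_{x\in S}e^{-\Lambda(x)y_x}.$$
We have $t_x\le1/(1+Z_x)\le\Lambda(x)$, and so $e^{t_x(y_x-Z_x)-\Lambda(x)y_x}\le e^{1/2}$. Use this for $x\in S$ and sum over $y$, which is determined by its entries outside $S$. The expectation is at most
$$n^{6r}e^{r/2}\prod_{x\notin S}\mathbb Ee^{t_x(G_x-Z_x)}.$$
For one cell put $v=Z_x(e^{t_x}-1)$, so that $|v|\le1/2$. Then
$$\ln\mathbb Ee^{t_x(G_x-Z_x)}=-\ln(1-v)-t_xZ_x\le Z_x(e^{t_x}-1-t_x)+v^2\le2t_x^2Z_x(1+Z_x).\qquad∎$$

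We record one consequence. Suppose $1\le M\le N$, $|u_x|\le1$, and $u_x=0$ whenever $Z_x>N/M$. Then
$$\mathbb P\Big(\sum_xu_x(Y_x-Z_x)\ge\varepsilon N\Big)\le e^{\Delta-\varepsilon^2M/16}.\tag8$$
For $\varepsilon\le2$, take $t_x=u_x\varepsilon M/(8N)$ and use Markov's inequality. For $\varepsilon>2$ the event is empty.

## VI. Optimization

Let $c(x)$ be a class with the largest $Z^c_x$, and put $\rho_x=\sum_{c\ne c(x)}Z_x^c$. Given $1\le M\le N_+/L$, call a cell *contested* if $\rho_x>N_+/M$. Let $R'$ be the sum (1) restricted to uncontested cells. Let $D$ be the smallest Hamming distance between the modes of two classes.

### A. Theorem 1: the additive form is optimal

*There are fewer than $M$ contested cells, and there are none if $M\le2^{D/2}/L$. For every loss, every finite family $\mathcal F$ of rules and every $\varepsilon>0$, with probability at least*
$$1-|\mathcal F|\exp\big(L\Delta-\varepsilon^2M/32\big),$$
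*all $f\in\mathcal F$ satisfy $R'(f)>R'(f_*)-\varepsilon$.*

*Proof.* The first claim follows from $\sum_x\rho_x\le N_+$. For $c\ne c(x)$, inequality (3) and the triangle inequality give
$$(Z_x^c)^2\le Z^c_xZ_x^{c(x)}\le N_+^22^{-D}.$$
So $\rho_x\le LN_+2^{-D/2}$, which proves the second claim.

Fix $f$, and assume $\varepsilon\le1$, since otherwise there is nothing to prove. Put $v^c_x=\ell(f_*(x),c)-\ell(f(x),c)$. Then $|v_x^c|\le1$, and $\sum_cv^c_xZ^c_x\le0$ by the definition of $f_*$.

The entry of the leading class may be very large, so we modify its coefficient. In an uncontested cell, set
$$u^c_x=v^c_x\quad(c\ne c(x)),\qquad u_x^{c(x)}=-\frac1{Z^{c(x)}_x}\sum_{c\ne c(x)}v^c_xZ^c_x\ \ge\ v_x^{c(x)}.$$
In a contested cell set $u_x^c=0$. Since $Y\ge0$ and $\sum_cu^c_xZ^c_x=0$,
$$N_+\big(R'(f_*)-R'(f)\big)\le\sum_{x,c}u^c_x(Y^c_x-Z^c_x).$$

We have $|u^{c(x)}_x|\le\rho_x/Z_x^{c(x)}\le L-1$. In every uncontested cell, therefore,
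$$|u^c_x|(1+Z^c_x)\le L+\rho_x\le\frac{2N_+}M,\qquad\sum_c|u^c_x|Z^c_x\le2\rho_x .$$
It follows that $\sum_{x,c}(u^c_x)^2Z^c_x(1+Z^c_x)\le4N_+^2/M$.

Apply Lemma 2 to each class with $t^c_x=su^c_x$, where $s=\varepsilon M/(16N_+)$. The classes are independent, so
$$\mathbb P\big(R'(f_*)-R'(f)\ge\varepsilon\big)\le\exp\big(L\Delta+8s^2N_+^2/M-s\varepsilon N_+\big)=\exp\big(L\Delta-\varepsilon^2M/32\big).$$
A union bound over $\mathcal F$ finishes the proof. ∎

Suppose that $L$ and the alphabets are bounded, and that $D$ and $\ln N_+$ are at least proportional to $K$. Then $M$ can be exponential in $K$, with no contested cells. So there is $\gamma>0$ such that, for almost every table, **no classifier with a description of $e^{\gamma K}$ bits improves on $f_*$ by $e^{-\gamma K}$.** This covers Bayesian networks, decision trees and circuits, chosen with full knowledge of the table. It also covers any deterministic learning algorithm that sees at most $e^{\gamma K}/\log_2(Ln)$ labelled examples, since the examples describe its output.

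Two further consequences hold when no cell is contested.

- Apply the theorem to the rule with the least expected risk and integrate over $\varepsilon$. The expected risk of $f_*$ is within $O(\sqrt{L\Delta/M})$ of the minimum over *all* rules. This is optimality in the sense of [1].
- Fix rational marginals and class proportions, and let $N_+\to\infty$. Each $Y^c/N_c$ tends to the flat distribution on the polytope of joint laws. For the error rate, $f_*$ is constant along a subsequence. The bound with $M=2^{D/2}/L$ therefore passes to this limit, with a non-strict inequality between the risks.

Contested cells must be excepted in general. With two uniform binary features and two large classes of equal size, the parity rule beats every additive rule by a fixed amount with positive probability.

### B. Theorem 2: Naive Bayes is optimal below the min-entropy

*Suppose that $N_ce^{-H^c}\le\eta\le1/2$ for every class. For every loss, every finite family $\mathcal F$ and every $\varepsilon>0$, with probability at least*
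$$1-|\mathcal F|\exp\big(L\Delta-\varepsilon^2N_+/16\big),$$
*all $f\in\mathcal F$ satisfy $R(f)>R(f_{NB})-\varepsilon-2K\eta$.*

*Proof.* Consider one class. Since $\mu_{j,k}(o_j)$ is nondecreasing in $k$, we have $\mu_{j,1}(o_j)\le p_j(o_j)$. By (6),
$$1-w_1\le e^{-\lambda_0}=Nw_1\mu_1(o)\le\eta .$$
In particular all $Z_x\le1$. Both $\hat P$ and $\Pi$ dominate $w_1^K\mu_1$, so $\|\hat P-\Pi\|\le1-w_1^K\le K\eta$.

Now put $v^c_x=\ell(f_{NB}(x),c)-\ell(f(x),c)$. Since $\sum_cv^c_xN_c\Pi^c(x)\le0$, we obtain $\sum_{x,c}v^c_xZ^c_x\le2K\eta N_+$. For $\varepsilon\le1$, Lemma 2 with $t=\varepsilon v/8$ gives
$$\mathbb P\Big(\sum_{x,c}v^c_x(Y^c_x-Z^c_x)\ge\varepsilon N_+\Big)\le\exp\big(L\Delta-\varepsilon^2N_+/16\big).$$
Take a union bound. ∎

## VII. The case of large populations

We now describe one class of any size $N\ge K^4$. Assume $|\mathcal X_j|\le q$. In this section $C$ denotes constants that depend only on $q$.

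For $0<t\le1$, let $h_j(t)\le p_j(o_j)$ be the height at which $\sum_a\min(p_j(a),h_j(t))=t$. Define
$$\nu_j(t)=\frac{\min(p_j,h_j(t))}t,\qquad U_j(t)=\text{the uniform law on }\{a:p_j(a)\ge h_j(t)\}.$$
Let $\nu_j(0)$ be uniform on $\mathcal X_j$. Differentiation in $t$ shows that
$$t\,\nu_j(t)=\int_0^tU_j(s)\,ds.\tag9$$
This is a discrete form of Khintchine's representation of unimodal laws, which was used to construct multivariate distributions in [16].

The function
$$\mathcal H(t)=-\sum_j\ln\nu_j(t)(o_j)$$
is continuous and nonincreasing, with $\mathcal H(0)=\ln n$ and $\mathcal H(1)=H$. Let $\tau$ be the largest $t\in[0,1]$ with $\mathcal H(t)\ge\ln N$, and let $\tau=0$ if there is none. Put
$$Q=\tau\bigotimes_j\nu_j(\tau)+\int_\tau^1\bigotimes_jU_j(t)\,dt.\tag{10}$$

If $\ln N\le H$, then $\tau=1$ and $Q=\Pi$. Otherwise a fraction $\tau$ of the population has independent features with flattened marginals. In the remaining fraction, one hidden variable confines all features to their likelier values at the same time.

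### A. Theorem 3: the form of the random table

*Let $N\ge K^4$, and let $\varphi$ be 1-Lipschitz for Hamming distance. With probability at least $1-e^{-K^2}$,*
$$\Big|\frac1N\sum_xY_x\varphi(x)-\sum_xQ(x)\varphi(x)\Big|\le C\ln K .$$

The error is much smaller than the scale $\sqrt K$ on which a sum of independent features fluctuates. For a set $\mathcal G$ of cells, let $\mathcal G^+$ be its neighbourhood of radius $K^{1/4}$. Taking $\varphi=(K^{1/4}-d(\cdot,\mathcal G))_+$, we get, with the same probability,
$$Y(\mathcal G)/N\le Q(\mathcal G^+)+CK^{-1/4}\ln K.\tag{11}$$
The same inequality follows for $\bar P(\mathcal G)$.

For the proof, let $\kappa(t)$ be the least $k$ with $w_1+\dots+w_k\ge t$, and put $m_j(t)=\mu_{j,\kappa(t)}$. Then $\hat P=\int_0^1\bigotimes_jm_j(t)\,dt$ and $\int_0^1m_j=p_j$.

### B. Lemma 3

$$\sum_j\int_{w_1}^1\|m_j(t)-U_j(t)\|\,dt\le C\ln K.$$

*Proof.* Put $\gamma_{j,k}=k\sum_a\lambda_j(a)\mu_{j,k}(a)$ and $\beta_j=\sum_{k\ge2}w_k\gamma_{j,k}$. Since $\sum_{k\ge2}ke^{-k\Lambda(x)}\le2Z_x^2$ and $\Lambda(x)Z_x\le1$,
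$$\sum_j\beta_j\le\frac1N\sum_x\Lambda(x)\sum_{k\ge2}ke^{-k\Lambda(x)}\le2.\tag{12}$$

Fix $j$, and number its values so that $p_j$ is nonincreasing. All the vectors $m_j(t)$ and $U_j(t)$ are then nonincreasing. A nonincreasing probability vector $v$ is a mixture of uniform laws on initial segments. For $i<|\mathcal X_j|$, the segments of length at most $i$ have total weight
$$F_i(v)=\sum_{a\le i}\big(v(a)-v(i+1)\big).$$
Consequently $\|v-v'\|\le\sum_i|F_i(v)-F_i(v')|$.

Fix $i$. Put $F(t)=F_i(m_j(t))$, $F^*(t)=F_i(U_j(t))$ and $\lambda=\lambda_j(i+1)$. The function $F^*$ is a nondecreasing indicator. By (9) and linearity, $F$ and $F^*$ have the same integral over $[0,1]$. Directly from the definitions,
$$F_i(\mu_{j,k})\le\frac{qk\lambda}{\phi_j(k)},\qquad1-F_i(\mu_{j,k})\le q\mu_{j,k}(i+1),\qquad\gamma_{j,k}\ge k\lambda\,\mu_{j,k}(i+1).$$
Use the first inequality when $k\lambda\le1$ and the second when $k\lambda>1$. This gives
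$$|F_i(\mu_{j,k})-\mathbf 1\{k\lambda>1\}|\le3q\gamma_{j,k}.$$
So the nondecreasing indicator $J(t)=\mathbf 1\{t>w_1,\ \kappa(t)\lambda>1\}$ satisfies $\int_{w_1}^1|F-J|\le3q\beta_j$.

We now bound $\int_{w_1}^1|F-F^*|$ in two ways.

First, $\int_0^{w_1}F\le q\lambda$, so $\int_0^1|F-J|\le3q\beta_j+q\lambda$. Two nondecreasing indicators are pointwise ordered, so $\int_0^1|J-F^*|=|\int_0^1J-\int_0^1F|$ obeys the same bound.

Second, put $\sigma=\sum_{2\le k\le1/\lambda}w_k$. Then
$$\int_{w_1}^1(1-F^*)=\Big(\int_0^1(1-F)-w_1\Big)_+\le\int_{w_1}^1(1-F)\le3q\beta_j+\sigma .$$

Together these give
$$\int_{w_1}^1|F-F^*|\le6q\beta_j+2\min(q\lambda,\sigma).$$
By (12), it remains to sum the minima over $j$ and $i$.

The minimum vanishes unless $0<\lambda\le1/2$. In that range $\sigma\le w_2/\lambda$, so the minimum is at most $\sqrt{qw_2}$. If $w_2\le K^{-2}$, the sum is at most $q^{3/2}$. Otherwise,
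$$K^{-2}<\frac{w_2}{w_1}\le\prod_j\sum_a\mu_{j,1}(a)e^{-\lambda_j(a)}\le\exp\Big(-\frac1{3q}\sum_j\sum_{a:\,\lambda_j(a)\le1/2}\lambda_j(a)\Big),$$
because $e^{-\lambda}(1-e^{-\lambda})\ge\lambda/3$ for $\lambda\le1/2$. The sum of the minima is then at most $6q^2\ln K$. ∎

### C. Lemma 4

*Put $Q_j(t)=\nu_j(\tau)$ for $t\le\tau$, and $Q_j(t)=U_j(t)$ for $t>\tau$. Then*
$$\sum_j\int_0^1\|m_j(t)-Q_j(t)\|\,dt\le C\ln K.$$

*Proof.* Both $m_j$ and $U_j$ integrate to $p_j$. By Lemma 3 and (9), for every $s\ge w_1$,
$$\sum_j\Big\|\int_0^sm_j(t)\,dt-s\nu_j(s)\Big\|\le C\ln K.\tag{13}$$
By (6),
$$-\ln\mu_1(o)=\ln N+\ln w_1+\lambda_0.\tag{14}$$
Lemma 3 handles $t>\max(\tau,w_1)$. For the remaining range there are two cases. In both we use $a-a'\le\ln(a/a')$ for $0<a'\le a\le1$.

*Case $\tau<w_1$.* Here $\mathcal H(\tau)\le\ln N$. The vector $w_1\mu_{j,1}$ has mass $w_1$ and lies below $p_j$, so its largest entry is at least $h_j(w_1)$. By (14), $\mathcal H(w_1)\ge\ln N+\ln w_1$.

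For $t>\tau$, the law $U_j(t)$ is supported where $\nu_j(\tau)$ is maximal. Hence
$$\|U_j(t)-\nu_j(\tau)\|\le q\big(U_j(t)(o_j)-\nu_j(\tau)(o_j)\big).$$
Also, by (9), $\int_\tau^{w_1}(U_j(t)-\nu_j(\tau))\,dt=w_1(\nu_j(w_1)-\nu_j(\tau))$. Therefore
$$\sum_j\int_\tau^{w_1}\|U_j(t)-\nu_j(\tau)\|\,dt\le qw_1\big(\mathcal H(\tau)-\mathcal H(w_1)\big)\le qw_1\ln\frac1{w_1}\le q .$$
The same bound holds for $w_1\sum_j\|\nu_j(w_1)-\nu_j(\tau)\|$. On $[0,w_1]$ we have $m_j=\mu_{j,1}$. So (13) with $s=w_1$ and the triangle inequality finish this case.

*Case $\tau\ge w_1$.* Here $\mathcal H(\tau)\ge\ln N$. Let $\bar m_j=\tau^{-1}\int_0^\tau m_j$. By (13), $\tau\sum_j\|\bar m_j-\nu_j(\tau)\|\le C\ln K$. It therefore suffices to bound
$$\Sigma=\sum_j\int_0^\tau\|m_j(t)-\mu_{j,1}\|\,dt,$$
which also bounds $\tau\sum_j\|\bar m_j-\mu_{j,1}\|$.

If $\lambda_0\ge\ln K$, then $\Sigma\le K(1-w_1)\le1$ by (6). Suppose $\lambda_0<\ln K$. The ratio $\mu_{j,k}/\mu_{j,1}$ is largest at $o_j$, and $\mu_{j,1}(o_j)\ge1/q$. So
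$$\|\mu_{j,k}-\mu_{j,1}\|\le q\big(\mu_{j,k}(o_j)-\mu_{j,1}(o_j)\big),\qquad\text{and}\qquad\Sigma\le q\tau\sum_j\ln\frac{\bar m_j(o_j)}{\mu_{j,1}(o_j)} .$$
By (14), $-\sum_j\ln\mu_{j,1}(o_j)\le\mathcal H(\tau)+\ln K$. Since $\nu_j(\tau)(o_j)\ge1/q$,
$$\sum_j\ln\bar m_j(o_j)\le-\mathcal H(\tau)+q\sum_j\|\bar m_j-\nu_j(\tau)\| .$$
Adding these two bounds gives $\Sigma\le C\ln K$. ∎

### D. Proof of Theorem 3

Draw $t$ uniformly, and couple $m_j(t)$ with $Q_j(t)$ optimally, independently over $j$. By Lemma 4, this couples $\hat P$ and $Q$ with mean Hamming distance at most $C\ln K$.

It remains to compare $Y/N$ with $\hat P$. We may assume $\varphi(o)=0$, so that $|\varphi(x)|\le d(x,o)$. By (3), cells with $Z_x>N/K^4$ lie within distance $4\log_2K$ of $o$. They contribute at most $8\log_2K$ to the difference. On the other cells apply (8) with $u=\pm\varphi/K$, $M=K^4$ and $\varepsilon=C/K$. Since $\Delta\le7qK^2\ln q$, the failure probability is at most $e^{-K^2}$ for large enough $C$. ∎

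## VIII. Distance between the Naive Bayes model and the mean distribution

Fix $\delta>0$, and assume in this section that
$$p_j(a)\ge\delta\quad\text{and}\quad p_j(o_j)\ge p_j(a)+\delta\qquad\text{for all }j\text{ and all }a\ne o_j .$$
Put $V=\sum_j(1/p_j(o_j)-1)$, which is of order $K$. Let $\Phi$ be the standard normal distribution function. Constants may now depend on $\delta$.

### Theorem 4: the critical window

*As $K\to\infty$, uniformly over these marginals and all admissible $N$,*
$$\|\bar P-\Pi\|=2\Phi\!\left(\frac{(\ln N-H)_+}{2\sqrt V}\right)-1+o(1).$$

The expected risk of a rule is linear in the $\bar P^c$. So Naive Bayes has asymptotically minimal expected risk among all rules, for every loss, whenever $\ln N_c\le H^c+o(\sqrt K)$ in each class.

*Proof.* Put $\alpha=(\ln N-H)_+/\sqrt V$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $N<K^4$.* Here $\alpha=0$ for large $K$. Arrange the $N$ values of each feature in an independent uniformly random order. The resulting table has mean $N\Pi$, and it takes the value $y$ with probability proportional to $1/W(y)$, where $W(y)=\prod_xy_x!$. The uniform law has density $W/\mathbb EW$ with respect to this one. Since $W\ge1$, we get $\|\bar P-\Pi\|\le\mathbb EW-1$.

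Now $W$ counts the permutations $\pi$ of the individuals that preserve all $K$ arrangements. If $\pi$ moves $s\ge2$ individuals, there are at least $s/3$ disjoint pairs $(i,\pi(i))$. Reveal the values of one feature on $\lceil\delta s/4\rceil$ of these pairs, one pair at a time. Before each pair, every value has at least $\delta N/2$ copies left, so the pair disagrees with conditional probability at least $\delta/2$. Thus $\pi$ preserves one arrangement with probability at most $e^{-\delta^2s/8}$. At most $N^s$ permutations move $s$ individuals, so
$$\mathbb EW-1\le\sum_{s\ge2}\big(Ne^{-\delta^2K/8}\big)^s\to0 .$$

For the other two cases put $\zeta=1-\tau$. For $0\le s\le\delta$, only the modal value is flattened:
$$\nu_j(1-s)=\frac{p_j-s\mathbf 1_{o_j}}{1-s},\qquad sV\le\mathcal H(1-s)-H\le sV+O(Ks^2).\tag{15}$$
Also, for all $j$ and $t$,
$$\|U_j(t)-p_j\|\ge\delta/2.\tag{16}$$
Indeed, $U_j(t)$ is either concentrated at $o_j$ or gives $o_j$ the same weight as some other value.

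*Case 2: $N\ge K^4$ and $\alpha\to\alpha_0<\infty$.* By (15), $\zeta=\alpha/\sqrt V+O(1/K)$. Write $\nu_j=\nu_j(\tau)$ and $\nu=\bigotimes_j\nu_j$. We first show that $\|\bar P-\nu\|\to0$.

If $w_1<\tau$, Lemmas 3 and 4 give $\sum_j\int_{w_1}^\tau\|U_j(t)-\nu_j\|\,dt=O(\ln K)$. By (16) and $\|\nu_j-p_j\|\le\zeta$, it follows that $\tau-w_1=O(\ln K/K)$. In either event $1-w_1=O(K^{-1/2})$.

Since $\|\mu_{j,1}-p_j\|\le1-w_1$, each $\|\mu_{j,1}-\nu_j\|$ is $O(K^{-1/2})$. Their sum is $O(\ln K)$, by Lemma 4 on $[0,\min(w_1,\tau)]$. So the sum of their squares tends to zero. The entries of $\nu_j$ are bounded below, so the $\chi^2$-divergence of $\mu_1$ from $\nu$ tends to zero. Hence $\|\hat P-\nu\|\to0$.

On the cells with $Z_x\le N/K^4$, take $u_x=\operatorname{sign}(\bar P(x)-\hat P(x))$ and integrate (8) with $M=K^4$. The sum of $|\bar P-\hat P|$ over these cells is $O(1/K)$. The other cells lie within distance $4\log_2K$ of $o$, so their total mass tends to zero under $\nu$, and hence under $\hat P$. By taking complements, it also tends to zero under $\bar P$. Thus $\|\bar P-\nu\|\to0$.

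Finally, $\nu/\Pi=\prod_j(1+\xi_j)$, where
$$\xi_j=\frac\zeta{1-\zeta}\Big(1-\frac{\mathbf 1\{x_j=o_j\}}{p_j(o_j)}\Big).$$
Under $\Pi$ these variables are independent, centred and uniformly $O(K^{-1/2})$. Their variances sum to $\zeta^2V/(1-\zeta)^2\to\alpha_0^2$. So $\ln(\nu/\Pi)$ converges in law to a normal variable with mean $-\alpha_0^2/2$ and variance $\alpha_0^2$. Therefore
$$\|\nu-\Pi\|=\mathbb E_\Pi(1-\nu/\Pi)_+\to2\Phi(\alpha_0/2)-1 .$$

*Case 3: $\alpha\to\infty$.* By (15), $\zeta\sqrt K\to\infty$. Under $\bigotimes_j\nu_j(\tau)$, the expected number of modal coordinates is smaller than under $\Pi$ by at least $a_K=\delta K\min(\zeta,\delta)$, and $a_K/\sqrt K\to\infty$.

There are at most $K/\delta$ distinct measures $\bigotimes_jU_j(t)$. For each of them, (16) gives a count $\sum_j\mathbf 1\{x_j\in A_j\}$ whose mean exceeds its mean under $\Pi$ by at least $\delta K/2$.

Let $\mathcal G$ be the set where the modal count is within $a_K/4$ of its mean under $\Pi$, and each of the other counts is within $\delta K/8$ of its mean under $\Pi$. By Hoeffding's inequality, $\Pi(\mathcal G)\to1$ and $Q(\mathcal G^+)\to0$. By (11), $\bar P(\mathcal G)\to0$. Hence $\|\bar P-\Pi\|\to1$. ∎

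## IX. Two examples

Both examples have binary features, two classes of equal size $N$, and the error rate as loss. All limits of risks are in probability.

### A. Theorem 5: the window is sharp for classification

*Let $\omega\to\infty$ with $\omega=o(\sqrt K)$, and let $K$ be even. There are marginals, an additive rule $f$ and two sequences of class sizes with the following properties.*

- *Along the first, $\ln N=H^c-(1+o(1))\omega\sqrt K$ for both classes, and $R(f_{NB})\to0$.*
- *Along the second, $\ln N=H^c+(1+o(1))\omega\sqrt K$ for both classes, and $R(f_{NB})\to1/2$ while $R(f)\to0$.*

*Proof.* Put $v=\lceil\sqrt{\omega K}\rceil/K$. In the first half of the features, the value 1 has probability $3/4+v$ in class 1 and $3/4-v$ in class 2. In the second half it has probability $3/4$ in both classes. Then $H^c=K\ln(4/3)+O(\sqrt{\omega K})$. Take $N$ divisible by $4K$, with
$$\ln N=K\ln(4/3)\mp\omega\sqrt K+O(1).$$

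Naive Bayes ignores the second half. It chooses class 1 when the frequency of ones in the first half exceeds a threshold $3/4+O(v^2)$. Let $f$ choose class 1 when the first half has more ones than the second.

With the minus sign, $Q^c=\Pi^c$. The frequency in the first half is $3/4\pm v+O_P(K^{-1/2})$, and $v\sqrt K\to\infty$. So Naive Bayes is right with $Q^c$-probability tending to one.

With the plus sign, (15) gives $\zeta_c\sim3\omega/\sqrt K$, so $v\ll\zeta_c\ll1$. The independent component of $Q^c$ has weight tending to one. In it, a feature with marginal $p$ equals 1 with probability $(p-\zeta_c)/(1-\zeta_c)$. The frequency in the first half is therefore $3/4-(1/4+o_P(1))\zeta_c$ in *both* classes, and Naive Bayes chooses class 2. The difference between the frequencies in the two halves is $\pm v/(1-\zeta_c)+O_P(K^{-1/2})$, so $f$ is right.

All these decisions hold with Hamming margins much larger than $\sqrt K$. Inequality (11) transfers them from $Q^c$ to $Y^c$. ∎

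### B. Right decisions from a wrong model

Let each feature be a classifier with the same accuracy $p\in(1/2,1)$ in both classes. By symmetry, $f_*$ and $f_{NB}$ are both the majority vote, and $D=K$. Let $\ln N\sim\gamma K$ with $\gamma>0$. By Theorem 1, no model of subexponential size improves on the vote, whatever the value of $\gamma$. Theorem 4 and formulas (10) and (11) give three regimes.

| Class size | $\lim\Vert\bar P-\Pi\Vert$ | Limiting error of the vote |
|---|---|---|
| $\gamma<\ln(1/p)$ | $0$ | $0$ |
| $\ln(1/p)<\gamma<\ln2$ | $1$ | $0$ |
| $\gamma>\ln2$ | $1$ | $1-p$ |

In the second regime, the independent component has accuracy $e^{-\gamma}+o(1)>1/2$, and the rest of $Q$ is unanimous and correct. In the third, $Q$ is uniform with probability $2(1-p)$, and unanimous and correct otherwise. The middle row is the behaviour described in [2], with a completely wrong model and optimal decisions. Here it holds for almost all tables.

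## X. Conclusions

Under uniformly random dependence, the two observations about Naive Bayes have different causes. Complex models fail to improve on an additive rule because, outside a short list of cells, the typical table is a monotone function of an additive score and the fluctuations around it have no short useful description. This remains true however large the population is. The usual Naive Bayes parameters are justified for a separate reason, which holds up to the min-entropy threshold and can fail completely just beyond it.

The threshold is high. For 100 features whose likeliest values have probability at most $3/4$, it exceeds $3\cdot10^{12}$ individuals per class. These results concern the uniform measure on tables, and they do not assert that any particular data set is typical for it.
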